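# Perplexity, Context Order, and Bayes Symbol Error: The Exact Region and a Power-Law Bound for Memoryless Emission Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** This work relates the perplexities of a language to the *Bayes* symbol error of string classification. The setting is a stationary string prior and a fixed, strictly positive, memoryless emission model on finite alphabets, with true distributions and no alignment problem. First, the closure of the set of attainable triples of unigram, perplexity, and error is determined. This gives upper and lower tight error bounds, and the exact perplexity threshold below which context is guaranteed to help. Second, the order of the context is considered. If the log-perplexity is positive and below the mutual information of a single observation, the error is at least $\prod_n (PP/PP_n)^{\rho}$, up to a lower-order term in the exponent. Here $PP_n$ is the $n$-gram perplexity, $PP$ is its limit, and $\rho$ is determined by the emission model, the unigram, and $PP$. The exponent is optimal for symmetric emission models with uniform unigram at all log-perplexities from the cutoff rate up to the mutual information. It is also optimal on a nonempty interval of perplexities whenever the emission distributions are linearly independent. In these cases, the smallest error of an $n$-gram language is $(PP/PP_1)^{\rho n+o(n)}$.

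## 1 Introduction

Language models are compared by perplexity, whereas string classifiers are compared by symbol error rate. In speech recognition, the two are commonly connected by a fitted power law [2], [3]. Schlüter, Beck, and Ney [1] pointed out that a formal relation between the order of the language model context and the resulting accuracy was missing. As a step towards one, they bounded the accuracy gained from context by a *Gini* difference, and found a threshold above which a gain is guaranteed.

The *Gini* difference, however, is computed from the class posteriors given the whole observation string. It therefore requires the same quantities as the error itself, and it involves neither perplexity nor context order. Yang et al. [4] bounded the excess symbol error of a model by the *Kullback-Leibler* divergence between distributions of entire strings. They noted that refined upper and lower bounds would be needed to examine the observed relation to perplexity. Tight relations between entropy and error are known for a single symbol [5].

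In this work, the emission model is held fixed, and the question is what the perplexities of the language imply about the *Bayes* symbol error. Under the assumptions of Sec. 2, there are two main answers.

1. **Perplexity.** For a given unigram and perplexity, the errors attainable in the limit form an interval, whose endpoints are optimization problems over a single symbol (Theorems 1 and 2). The lower endpoint is the *Wyner-Ziv* distortion [6] at rate $\log(PP_1/PP)$. The upper endpoint yields the threshold for a guaranteed gain.
2. **Context order.** At positive log-perplexities below the mutual information, the lower endpoint is zero. How closely a language can approach it is limited by a power of $\prod_n PP/PP_n$ (Theorem 3). In the ranges given in Theorem 6, this bound is attained in the exponent for every non-increasing limiting shape of the perplexity curve (Theorems 4 and 5).

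The first answer also shows that the *Gini* bounds of [1] are tight for strings, once length and prior are unrestricted.

The closest earlier results come from coding theory. Peleg, Sanderovich, and Shamai [7] showed, for several channels, that the context of a symbol becomes useless when a capacity-achieving code is operated above capacity. This corresponds to one point of the region found here. Superposition codes are known to be extremal for related trade-offs between rate and estimation error or disturbance [8], [9], and the *Wyner-Ziv* function appears in systematic lossy coding [10].

For trellis codes driven by independent uniform inputs, the optimal error exponent above the cutoff rate goes back to Viterbi [11], [12]; see [13] for a recent account. For symmetric models, $\rho$ is the parameter of that theory. Theorem 3 needs no encoder, finite memory, constant information rate, or ergodicity, and it replaces the constraint length by a quantity computed from perplexities. The proofs use superposition coding [14], soft covering [15], Haroutunian's change of measure [16], Gallager's bounding technique [17], and the method of types [18].

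Sec. 2 gives the definitions. Sec. 3 derives the bounds in terms of perplexity, and Sec. 4 applies them to the *Gini* difference. Secs. 5 and 6 treat the context order, Sec. 7 covers classifiers with reduced context, and Sec. 8 concludes.

## 2 String Classification: Definitions

Let $\mathcal C$ and $\mathcal X$ be finite sets of classes and observations, with $|\mathcal C|\ge2$. A *prior* is a stationary process $(C_t)_{t\in\mathbb Z}$ on $\mathcal C$. Its unigram $p$ is taken to be strictly positive. As in [1], the observations depend on the classes locally:

$$pr(x_1^N|c_1^N)=\prod_{t=1}^N W(x_t|c_t).$$

Throughout, $W(x|c)>0$, and the rows $W_c=W(\cdot|c)$ are pairwise distinct. Logarithms are natural. The mutual information between a class with distribution $p$ and its observation is denoted by $I(p)$.

The *Bayes* symbol errors with full context and without context are

$$E^*=1-\mathbb E\max_c pr(C_0=c|X_{\mathbb Z}),\qquad E_1=1-\mathbb E\max_c pr(C_0=c|X_0).$$

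By martingale convergence, $E^*$ is the limit of the average *Bayes* symbol error for strings of length $N$. The accuracy difference is $\Delta A=E_1-E^*$.

The $n$-gram perplexity and its limit are defined by

$$\log PP_n=H_n=H(C_n|C_1^{n-1}),\qquad \log PP=H=\lim_n H_n .$$

An *$n$-gram prior* is a prior that is *Markov* of order at most $n-1$. It satisfies $H_n=H$.

Finally, let $(C,X)$ have distribution $p(c)W(x|c)$. A *context variable* is a random variable $U$ that is conditionally independent of $X$ given $C$. Its error is

$$E(U)=1-\mathbb E\max_c pr(c|U,X).$$

## 3 Perplexity: Error Bounds and Proofs

The first lemma turns a distribution on finite strings into an ergodic $n$-gram prior. It is used in both tightness proofs.

**Lemma 1.** *Fix $T\ge1$ and $k\ge0$. Let $B_1,\dots,B_T$ be random blocks in $\mathcal C^b$, where the distribution of $B_t$ given the earlier blocks depends only on $t$ and the $k$ preceding blocks. There is an ergodic prior with the following properties, as $b\to\infty$.*

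*(a) It consists of i.i.d. frames of length $N=Tb+o(b)$, with a uniform random offset. Each frame carries a copy of $B_1^T$ in fixed positions, and constant symbols elsewhere.*

*(b) Any $b+o(b)$ consecutive classes determine the offset. The prior is Markov of order at most $(k+1)b+o(b)$, and its entropy rate is $H(B_1^T)/N$.*

*(c) The observations $X_{\mathbb Z}$ determine the offset almost surely.*

*Proof:* Choose classes $a\ne a'$ and let $s=\lceil\sqrt b\rceil$. Insert $a'$ after every $s$ symbols of each block. Precede block $t$ by the header $a'a^{s+t}a'$. Append copies of $a'$ until the frame length $N$ is prime. By the prime number theorem, only $o(b)$ symbols are added in total. Independent frames with a uniform offset form a stationary ergodic process, which gives (a).

Runs of $a$ longer than $s$ occur only in headers, and their length identifies $t$. Every window of a suitable length $b+o(b)$ contains a complete header. Given the offset, the next symbol depends only on the current block and its $k$ predecessors. This gives (b).

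Choose $x$ with $W(x|a)\ne W(x|a')$. The frequencies of $x$ in the $N$ residue classes of positions converge almost surely to a fixed vector, cyclically shifted by the offset. This vector is not constant and $N$ is prime, so its shifts are distinct. This gives (c). □

By (c), the posterior of a block symbol given $X_{\mathbb Z}$ equals its posterior given the observations of its own copy of $B_1^T$.

The next lemma is the soft covering lemma, quoted from [15, Sec. VII].

**Lemma 2.** *Let $(A,Y)$ be finite-valued, and let $\iota=\log[pr(Y|A)/pr(Y)]$. Draw $A_1,\dots,A_M$ independently from the distribution of $A$. For every $y$, the expected total variation distance between $\frac1M\sum_m pr(\cdot|A_m)$ and the distribution of $Y$ is at most*

$$P(\iota>y)+\tfrac12\sqrt{e^y/M}.$$

### 3.1 The Attainable Posterior Distributions

**Theorem 1.** *(a) For every prior with unigram $p$ and entropy rate $H$, the context variable $U=(X_t)_{t\neq0}$ satisfies*

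$$I(C;X|U)\;\le\;H\;\le\;H(p)-I(C;U|X).\tag{1}$$

*(b) Conversely, let a context variable $U$ and a number $H$ satisfy (1). Then there is a sequence of ergodic priors, each of finite Markov order, whose unigrams tend to $p$, whose entropy rates tend to $H$, and whose posteriors $pr(C_0=\cdot\,|X_{\mathbb Z})$ converge in distribution to $pr(\cdot|U,X)$.*

*Proof:* The right-hand side of (1) can be written as

$$H(p)-I(C;U|X)=I(p)+H(C|U,X)=I(U;X)+H(C|U).\tag{2}$$

(a) Conditioning reduces entropy, so

$$\begin{aligned}
I(C;X|U)&=H(X_0|U)-H(X_0|C_0)\\
&\le H(X_0|X_{-\infty}^{-1})-H(X_0|C_0)\\
&=\lim_N\tfrac1N I(C_1^N;X_1^N)\;\le\;H.
\end{aligned}$$

Since the emission model is memoryless,

$$H(C_1^N)=I(C_1^N;X_1^N)+H(C_1^N|X_1^N)\le NI(p)+\sum_{i=1}^NH(C_i|X_1^N).$$

Divide by $N$. The average of the last terms tends to $H(C_0|X_{\mathbb Z})=H(C|U,X)$, and (2) completes (a).

(b) Replace $U$ by a fine quantization of the vector $pr(\cdot|U)$. Then, with a small probability, replace the result by an independent uniform value. These steps change the posterior distribution and both endpoints of (1) arbitrarily little. By a diagonal argument, it may therefore be assumed that $U$ is finite-valued and $pr(c|u)>0$. Now $H(C|U,X)>0$, so $H$ may also be taken in the interior of (1). By (2), $H=R_0+R_1$ with

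$$I(C;X|U)<R_1<H(C|U),$$

where either $0<R_0<I(U;X)$ or $R_0=0$.

Draw $\lceil e^{bR_0}\rceil$ strings $u(m)$ of length $b$, i.i.d. from $pr(u)$. For each $m$, draw $\lceil e^{bR_1}\rceil$ strings $c(m,m')$ independently from $\prod_t pr(c_t|u_t(m))$. Let $B=c(M,M')$, with $M$ and $M'$ independent and uniform. Write $B(i)$ for the symbols of $B$, and $X_1^b$ for its observations.

Averaged over the drawn strings, the triples $(u_i(M),B(i),X_i)$ are i.i.d. copies of $(U,C,X)$. The following four nonnegative functions of the drawn strings have expectations tending to zero.

1. *The least probability of error in deciding $M$ from $X_1^b$.* The competing strings $u(m)$ are independent of $X_1^b$, so the random coding argument for the channel $pr(x|u)$ applies. If $R_0=0$, there is nothing to decide.
2. *The probability that $c(M,m')=B$ for some $m'\ne M'$.* This follows from the union bound on conditionally typical strings, as $R_1<H(C|U)$.
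3. *The variation distance between the distributions of $u_i(M)$ and $U$, for a uniform position $i$.* This is the law of large numbers.
4. *The average over $i$ of the variation distance between the distribution of $(M,B(i),X_1^b)$ and $Q_i$.* Here $Q_i$ is the distribution of the same variables when $B$ is drawn afresh from $\prod_tpr(c_t|u_t(M))$. Apply Lemma 2 conditionally on $u(M)$, with output $(B(i),X_1^b)$. Then
$$\iota=\sum_{t\ne i}\log\frac{W(X_t|B(t))}{pr(X_t|u_t(M))}-\log pr(B(i)|u_i(M)),$$
and $\iota/b$ tends to $I(C;X|U)<R_1$ in probability, uniformly in $i$.

Fix strings for which all four quantities tend to zero. By items 1 and 2 and *Fano*'s inequality,

$$H(M,M'|B)\le H(M|X_1^b)+H(M'|M,B)=o(b).$$

Hence $H(B)=bH+o(b)$. By items 3 and 4, for a uniform position $i$ the triple $(u_i(M),B(i),X_i)$ converges in distribution to $(U,C,X)$.

It remains to identify the posterior. For two joint distributions $P,Q$ of a pair $(A,Y)$, the triangle inequality gives

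$$\mathbb E_P\|P(\cdot|Y)-Q(\cdot|Y)\|_1\le2\|P-Q\|_1.$$

Under $Q_i$, the posterior of $B(i)$ given $(M,X_1^b)$ is $pr(\cdot|u_i(M),X_i)$. By item 4, the actual posterior given $(M,X_1^b)$ differs from it by $o(1)$ on average. Omitting $M$ from the condition changes the posterior by at most $2\,\mathbb E[1-pr(M|X_1^b)]$ in expected $\ell_1$ norm. This is at most four times the error in item 1. Lemma 1 with $T=1$ and $k=0$ now gives the required priors. □

### 3.2 Upper and Lower Bound

For $0\le H\le H(p)$, define

$$\begin{aligned}
E_{\min}(p,H)&=\min\{E(U):\ I(C;U|X)\le H(p)-H\},\\
E_{\max}(p,H)&=\max\{E(U):\ I(C;X|U)\le H\}.
\end{aligned}\tag{3}$$

The quantities $E(U)$, $I(C;X|U)$, and $H(C|U,X)$ are expectations of continuous functions of $\pi=pr(\cdot|U)$. The distribution of $\pi$ is arbitrary subject to $\mathbb E\pi=p$. The extrema therefore exist, and $|\mathcal C|+1$ values of $U$ suffice by the support lemma [18]. The first line of (3) is the *Wyner-Ziv* distortion-rate function for *Hamming* distortion.

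**Theorem 2.** *Every prior with unigram $p$ and perplexity $PP=e^H$ satisfies*

$$E_{\min}(p,H)\le E^*\le E_{\max}(p,H).\tag{4}$$

*Conversely, every triple $(p,H,E^*)$ with $0\le H\le H(p)$ that satisfies (4) is a limit of the triples of ergodic priors of finite Markov order.*

*Proof:* The bounds follow from Theorem 1(a).

The distributions of $\pi$ that satisfy both inequalities in (1) form a convex set, on which $E(U)$ is linear. By Theorem 1(b), it suffices to show that both values in (3) are attained on this set. Every context variable satisfies

$$I(C;X|U)\le I(p)\le H(p)-I(C;U|X).$$

If $H\le I(p)$, the right inequality in (1) is automatic, so $E_{\max}$ is attained. Also, $U=C$ satisfies (1) and attains $E_{\min}=0$.

If $H\ge I(p)$, the left inequality is automatic, so $E_{\min}$ is attained. Also, a constant $U$ satisfies (1) and attains $E_{\max}=E_1$. □

### 3.3 Threshold for a Guaranteed Gain

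**Corollary 1.** *Let $H_{\rm th}(p)=\min\{I(C;X|U):E(U)=E_1\}$. Then $0<H_{\rm th}(p)\le I(p)$. Every prior with unigram $p$ and $H<H_{\rm th}(p)$ satisfies*

$$\Delta A\ge E_1-E_{\max}(p,H)>0.$$

*For every $H\in[H_{\rm th}(p),H(p)]$, there are priors with unigram tending to $p$, entropy rate tending to $H$, and $\Delta A\to0$.*

*Proof:* A constant $U$ shows $H_{\rm th}\le I(p)$. Since the rows of $W$ are distinct, $I(C;X|U)=0$ implies that $U$ determines $C$. In that case $E(U)=0<E_1$, so $H_{\rm th}>0$. By definition, $E_{\max}(p,H)=E_1$ iff $H\ge H_{\rm th}$. The rest is Theorem 2. □

As an example, take two equally likely classes, observed with crossover probability $\epsilon<1/2$. Let $h_2$ be the binary entropy. A context posterior $\pi=(\beta,1-\beta)$ with $\beta\le1/2$ contributes the error $\min\{\beta,\epsilon\}$ and the information

$$\psi(\beta)=h_2(\beta+\epsilon-2\beta\epsilon)-h_2(\epsilon).$$

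The function $\psi$ is concave and increasing, with $\psi(0)=0$. Thus $\min\{\beta,\epsilon\}\le\epsilon\,\psi(\beta)/\psi(\epsilon)$, with equality at $\beta=0$ and $\beta=\epsilon$. Symmetric mixtures of these two cases give

$$H_{\rm th}=h_2\big(2\epsilon(1-\epsilon)\big)-h_2(\epsilon),\qquad E_{\max}=\epsilon\,\min\Big\{1,\frac{\log PP}{H_{\rm th}}\Big\}.$$

For $\epsilon=0.1$, a gain is guaranteed for $PP\le1.157$. For $1.158\le PP\le1.444$, every error between $0$ and $10\%$ occurs in the limit. Perplexity therefore does not determine the error, even when the unigram and the emission model are given.

## 4 Tightness of the Gini Bounds for Strings

For feature omission with a feature $U$, the *Gini* difference of [1] is $\Delta G=\mathbb E\|pr(\cdot|U)\|_2^2-\|p\|_2^2$. For context reduction at position $i$, it is

$$\Delta G_i=\mathbb E\|pr(C_i=\cdot\,|X_1^N)\|_2^2-\mathbb E\|pr(C_i=\cdot\,|X_i)\|_2^2 .$$

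The accuracy differences are obtained by replacing $\|\cdot\|_2^2$ with the largest component. The bounds of [1] are tight for feature omission. Simulations with $N\le5$ suggested there that tighter bounds exist for strings.

**Corollary 2.** *For a given number of classes, every pair $(\Delta G,\Delta A)$ of feature omission is a limit of pairs $(\Delta G_i,\Delta A_i)$ of context reduction. Hence no continuous bound that holds for all lengths, priors, and emission models improves on the bounds of [1].*

*Proof:* Let $(C,U)$ realize the pair. After a small perturbation, $p>0$. Choose $W$ with distinct rows that are all close to the uniform distribution. Then $pr(\cdot|U,X)$ is close to $pr(\cdot|U)$, and $pr(\cdot|X)$ is close to $p$. Apply Theorem 1(b) with $H=I(p)$. Finally, restrict the resulting prior to a long window around position $i$, and use martingale convergence. □

The corollary makes no statement for a fixed length or for bigram priors.

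## 5 Context Order: Definitions

Let $0<H<I(p)$, so that $E_{\min}=0$. The way in which the perplexities approach their limit is summarized by the excess entropy [19]:

$$K=\sum_{n\ge1}(H_n-H),\qquad e^{-K}=\prod_{n\ge1}\frac{PP}{PP_n}.\tag{5}$$

For an $n$-gram prior, $K\le(n-1)(H_1-H)$.

Let $\tau$ be any distribution on $\mathcal C$, and $V$ any stochastic matrix from $\mathcal C$ to $\mathcal X$. Write $\tau V$ for the output distribution, $I(\tau,V)$ for the mutual information, and $D(V\|W|\tau)=\sum_c\tau(c)D(V_c\|W_c)$. For $\lambda\ge0$, define

$$J(\tau,\lambda)=\min_V\big\{I(\tau,V)+\lambda D(V\|W|\tau)\big\}.\tag{6}$$

Substituting $I(\tau,V)=\min_q\sum_c\tau(c)D(V_c\|q)$ and minimizing over $V$ first gives, for $\lambda>0$,

$$J(\tau,\lambda)=\min_q\sum_c\tau(c)D_\alpha(W_c\|q),\qquad\alpha=\frac{\lambda}{1+\lambda},\tag{7}$$

where $D_\alpha$ is the *Rényi* divergence. This is the *Augustin-Csiszár* information [20]. It is continuous, and it is concave and non-decreasing in $\lambda$, with limit $I(\tau)$. Moreover,

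$$0\le J(\tau,\lambda)\le\min\Big\{I(\tau),\ \lambda\log\frac1{\min_{c,x}W(x|c)}\Big\}.$$

Let $\hat J$ be the least majorant of $J$ that is jointly concave in $(\tau,\lambda)$. It obeys the same two bounds. Thus $\hat J(p,\cdot)$ is concave and rises continuously from $0$ towards $I(p)$. The exponent $\rho=\rho(p,H)\in(0,\infty)$ is defined as the unique solution of

$$\hat J(p,1/\rho)=H.\tag{8}$$

A supporting plane of $\hat J$ at $(p,1/\rho)$ provides $u\in\mathbb R^{\mathcal C}$ and $\kappa$ with

$$J(\tau,\lambda)\le\langle u,\tau\rangle+\kappa\lambda\qquad\text{for all }\tau\text{ and all }\lambda\ge0,\tag{9}$$

$$H-\langle u,p\rangle=\kappa/\rho.\tag{10}$$

Here $\kappa>0$, because $H<I(p)$.

## 6 Context Order: Error Bounds and Proofs

**Lemma 3.** *Let $Y=(C_t)_{t\notin\{1,\dots,L\}}$. Then $H(C_1^L|Y)\ge LH-K$.*

*Proof:* For every $m$,

$$\begin{aligned}
H(C_1^L|C_{-\infty}^0,C_{L+1}^{L+m})&=(L+m)H-H(C_{L+1}^{L+m}|C_{-\infty}^0)\\
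&\ge(L+m)H-H(C_1^m)\\
&\ge LH-K\qquad\text{(using }H(C_1^m)\le mH+K).
\end{aligned}$$

Let $m\to\infty$. □

**Lemma 4.** *If (9) holds with $\kappa>0$, then for every $\tau$ there is a $V_\tau$ with $I(\tau,V_\tau)\le\langle u,\tau\rangle$ and $D(V_\tau\|W|\tau)\le\kappa$.*

*Proof:* For $\theta\in[0,1]$, consider

$$\theta\,[I(\tau,V)-\langle u,\tau\rangle]+(1-\theta)\,[D(V\|W|\tau)-\kappa].$$

This is continuous and convex in $V$, and linear in $\theta$. Its minimum over $V$ is at most zero. For $\theta>0$, this is (9) with $\lambda=(1-\theta)/\theta$. For $\theta=0$, take $V=W$. The minimax theorem gives one $V$ that works for all $\theta$. □

### 6.1 Lower Bound on the Error

**Theorem 3.** *Let $(u,\kappa)$ satisfy (9) with $\kappa>0$, and let $\delta_0>0$. There is a constant $\gamma=\gamma(W,u,\kappa,\delta_0)$ such that every prior with $K<\infty$ and $\delta:=H-\langle u,p\rangle\ge\delta_0$ satisfies*

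$$E^*\ge\exp\Big(-\frac\kappa\delta K-\gamma\sqrt{K+1}\Big).\tag{11}$$

*In particular, if $0<H<I(p)$ and $K<\infty$, then*

$$E^*\;\ge\;e^{-\gamma\sqrt{K+1}}\;\prod_{n\ge1}\Big(\frac{PP}{PP_n}\Big)^{\rho(p,H)},\tag{12}$$

*where $\gamma$ depends only on $W$, $p$, and $H$.*

*Proof:* All classes outside a window will be revealed to the classifier. Inside the window, $W$ will be replaced by an emission model that cannot resolve the remaining uncertainty.

*Choice of the window.* The function $y\log^2y$ is bounded on $[0,1]$, and $W>0$. Hence there is a $v=v(W)\ge1$ that bounds the second moments of

$$\log\frac{V(x|c)}{(\tau V)(x)}\qquad\text{and}\qquad\log\frac{V(x|c)}{W(x|c)}$$

under $\tau(c)V(x|c)$, for all $\tau$ and $V$. Put $s=\sqrt{8vL}$. Let $L$ be the least integer with $L\ge L_0$ and $L\delta-K\ge3s$, where the constant $L_0$ is fixed below. The second condition holds as soon as $\sqrt L\ge\sqrt{K/\delta}+3\sqrt{8v}/\delta$. Therefore

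$$L\le K/\delta+O(\sqrt{K+1}).\tag{13}$$

*An event of high uncertainty.* With $Y$ as in Lemma 3, define

$$Z=-\log pr(C_1^L|Y)-\sum_{t=1}^Lu(C_t),\qquad F_0=\{Z\ge2s\}.$$

Lemma 3 gives $\mathbb EZ\ge3s$, and hence $\mathbb E[Z\mathbf 1_{F_0}]\ge s$. The first term of $Z$ exceeds $L\log|\mathcal C|+y$ with probability at most $e^{-y}$. Thus $\mathbb EZ^2\le\gamma_1L^2$, where $\gamma_1$ depends only on $u$ and $|\mathcal C|$. By the *Cauchy-Schwarz* inequality,

$$P(F_0)\ge\frac{s^2}{\gamma_1L^2}=\frac{8v}{\gamma_1L}.\tag{14}$$

*The informed classifier.* Given $Y$, the observations outside the window are independent of $(C_1^L,X_1^L)$. By the union bound, the best decision rule $\varphi(Y,X_1^L)$ for the whole window therefore satisfies

$$P(\varphi\ne C_1^L)\le LE^*.\tag{15}$$

*Change of measure.* Define $P'$ by keeping the distribution of the classes and drawing $X_1,\dots,X_L$ independently from $V_\tau(\cdot|C_t)$. Here $\tau$ is the empirical distribution of $C_1^L$, and $V_\tau$ is given by Lemma 4. Put $q_\tau=\tau V_\tau$, and let

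$$\begin{aligned}
F_1&=\Big\{\sum_t\log\frac{V_\tau(X_t|C_t)}{q_\tau(X_t)}\le\sum_tu(C_t)+s\Big\},\\
F_2&=\Big\{\sum_t\log\frac{V_\tau(X_t|C_t)}{W(X_t|C_t)}\le L\kappa+s\Big\}.
\end{aligned}$$

Given the classes, the two sums of logarithms have $P'$-means at most $\sum_tu(C_t)$ and $L\kappa$, respectively. Their variances are at most $Lv$. By *Chebyshev*'s inequality, each event fails with conditional probability at most $1/8$. As $F_0$ depends only on the classes,

$$P'(F_0\cap F_1\cap F_2)\ge\tfrac34P(F_0).$$

On $F_0\cap F_1$,

$$pr(C_1^L|Y)\prod_tV_\tau(X_t|C_t)\le e^{-s}\prod_tq_\tau(X_t).$$

For given $Y$ and $x_1^L$, the decision is correct for only one class string. Summing over $x_1^L$ and over the at most $(L+1)^{|\mathcal C|}$ values of $\tau$ gives

$$P'(F_0\cap F_1\cap\{\varphi=C_1^L\})\le(L+1)^{|\mathcal C|}e^{-s}.$$

By (14), a constant $L_0=L_0(W,u)$ makes this at most $P(F_0)/4$. It follows that

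$$P'(F_2\cap\{\varphi\ne C_1^L\})\ge\tfrac12P(F_0).$$

On $F_2$, the density of $P'$ with respect to $P$ is at most $e^{L\kappa+s}$. With (14) and (15), this yields

$$E^*\ge\frac{4v}{\gamma_1L^2}\,e^{-L\kappa-s}.$$

Inserting (13) proves (11). The choice (10), together with (5), gives (12). □

### 6.2 Priors with a Prescribed Perplexity Curve

A *profile* for $(p,H)$ is a non-increasing function $h:[0,1]\to[H,H(p)]$ with

$$\eta=\int_0^1(h(y)-H)\,dy>0.$$

It prescribes the log-perplexity at order $i$ of an $n$-gram prior as $h(i/n)$.

**Theorem 4.** *Let $\lambda\ge1$ and $0<H\le J(p,\lambda)$, and let $h$ be a profile. There are ergodic $n$-gram priors, $n\to\infty$, with unigram tending to $p$, entropy rate tending to $H$, and*

$$\sum_{i=1}^n\big(H_i-h(i/n)\big)^+=o(n),\qquad E^*\le\exp\big(-n\eta/\lambda+o(n)\big).\tag{16}$$

*Proof:* The prior is built from blocks, such that each further block of context narrows the set of possible next blocks.

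*Construction.* Fix $\zeta\in(0,H)$ and $k\ge1$. Put $\ell=\lceil2k\log|\mathcal C|/(H-\zeta)\rceil$, and fix $T>\ell$. Let $b=\lfloor n/(k+2)\rfloor$. Let $\mathcal B\subset\mathcal C^b$ be the set of all blocks with empirical distribution $p_b$, where $p_b\to p$. Define

$$h_j=h(j/k)\quad(0\le j<k),\qquad h_k=H,\qquad M_j=\lfloor e^{b(h_j-\zeta)}\rfloor.$$

For large $b$, $|\mathcal B|\ge M_0\ge\dots\ge M_k$, and

$$\Gamma:=\prod_{j<k}\frac{M_k}{M_j}\ \ge\ |\mathcal C|^{-bk}\ \ge\ M_k^{-\ell}.\tag{17}$$

For each $t\in\{1,\dots,T\}$ and all contexts $w_{t-k}^{t-1}\in\mathcal B^k$, draw nested sets

$$\mathcal B\supseteq S_t^0\supseteq S_t^1(w_{t-1})\supseteq\dots\supseteq S_t^k(w_{t-k}^{t-1}).$$

Each set is a uniform random subset of its predecessor, and these choices are independent. The size of $S_t^j$ is $M_j$, except that $S_t^k$ has size one for $t>T-\ell$. Write $\mu_t=|S_t^k|$. Blocks with index $t\le0$ are set to a fixed element of $\mathcal B$.

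A string $w_1^T$ is *admissible* if $w_t\in S_t^k(w_{t-k}^{t-1})$ for all $t$. Draw $B_t$ uniformly from $S_t^k(B_{t-k}^{t-1})$. Averaged over the sets, the blocks $B_t$ are i.i.d. and uniform on $\mathcal B$.

*Probability of a competitor.* A *cluster* is a nonempty set $\mathcal D\subseteq\{1,\dots,T\}$ whose consecutive elements are at most $k$ apart. Suppose $w'\in\mathcal B^T$ differs from $w$ exactly on a cluster $\mathcal D$. Then

$$P(w'\text{ admissible}\mid B_1^T=w)\le\Gamma\,\big(M_k/|\mathcal B|\big)^{|\mathcal D|}.\tag{18}$$

To prove this, note that conditioning on $B_1^T=w$ conditions the sets on the admissibility of $w$. They remain independent across $t$. At time $t$, let $j\le k$ be the length of the longest common suffix of the two contexts. The sets up to level $j$ are shared, and the further subsets are drawn independently. The constraint on $w'$ at time $t$ thus holds with the following probability.

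- If $w'_t\ne w_t$, it is $\dfrac{|S_t^j|-1}{|\mathcal B|-1}\cdot\dfrac{\mu_t}{|S_t^j|}\le\dfrac{\mu_t}{|\mathcal B|}$.
- If $w'_t=w_t$, it is $\mu_t/M_j$ for $j<k$, and $1$ for $j=k$.

Let $d=\max\mathcal D$. If $d+k\le T$, the times $d+1,\dots,d+k$ have $j=0,\dots,k-1$. They contribute a factor of at most $\Gamma$, and (18) follows.

Now let $d+k>T$. The string $w'$ can be admissible only if $\min\mathcal D\le T-\ell$, since its first deviation requires $\mu_t>1$. Then each of the last $\ell$ times has $j<k$. Such a time contributes at most $1/|\mathcal B|$ if it lies in $\mathcal D$, and at most $1/M_k$ otherwise. The total is at most $M_k^{-\ell}(M_k/|\mathcal B|)^{|\mathcal D|}$, and (17) gives (18).

*Probability of error.* Decide for an admissible string of maximum likelihood. Suppose it differs from $B_1^T$, and split the differing positions into maximal clusters. Each constraint involves $k+1$ consecutive blocks, and so meets at most one cluster. Changing $B_1^T$ to the decided string on a single cluster therefore gives an admissible string. The likelihood ratio factorizes over the clusters, so one of these strings is at least as likely as $B_1^T$.

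Put $r=1/\lambda\le1$ and $\alpha=1/(1+r)$. Let $\mathbf X_t$ be the observations of block $t$, and extend $W$ to blocks as a product. Use (18), the union bound, and $\min\{1,y\}\le y^r$. The probability that a given cluster $\mathcal D$ carries such a competitor is at most

$$\mathbb E\Bigg[\Gamma\prod_{t\in\mathcal D}\frac{M_k}{|\mathcal B|}\sum_{w\in\mathcal B}\Big(\frac{W(\mathbf X_t|w)}{W(\mathbf X_t|B_t)}\Big)^{\alpha}\Bigg]^r=\Gamma^r\,(M_k^r\,\Theta)^{|\mathcal D|},$$

where the power $r$ is taken inside the expectation, and

$$\Theta=\sum_{\mathbf x\in\mathcal X^b}\Big(\frac1{|\mathcal B|}\sum_{w\in\mathcal B}W(\mathbf x|w)^\alpha\Big)^{1+r}.$$

Group the pairs $(w,\mathbf x)$ by their joint empirical distribution $p_b(c)V(x|c)$, of which there are polynomially many. For each of them, the following estimates hold [18].

- There are at most $e^{bH(p_bV)}$ strings $\mathbf x$.
- For each $\mathbf x$, the fraction of matching blocks $w$ is at most $e^{-bI(p_b,V)+o(b)}$.
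- $W(\mathbf x|w)=\exp\big(-b[D(V\|W|p_b)+H(V|p_b)]\big)$.

Since $\alpha(1+r)=1$, the exponents add up to $-b[rI(p_b,V)+D(V\|W|p_b)]+o(b)$. By (6),

$$\Theta\le\exp\big(-brJ(p,\lambda)+o(b)\big).$$

As $H-\zeta<J(p,\lambda)$, it follows that $M_k^r\Theta\le1$ for large $b$. There are fewer than $2^T$ clusters. Hence the sets can be fixed such that the string error probability is at most $2^T\Gamma^r$. Since $h$ is non-increasing,

$$-\log\Gamma=b\sum_{j<k}(h_j-H)+o(b)\ge\frac{k}{k+2}\,n\eta-o(n).$$

*The resulting prior.* Apply Lemma 1. The *Markov* order is at most $(k+1)b+o(b)\le n-1$. The unigram tends to $p$, and the entropy rate tends to $(1-\ell/T)(H-\zeta)$. By Lemma 1(c), $E^*\le2^T\Gamma^r$.

Let $0\le j\le k$ and $i\ge(j+2)b$. For large $b$, the preceding $i-1$ classes reveal the offset, the elapsed part of the current block, and the $j$ blocks before it. The chain rule gives

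$$H_i\le\frac1N\sum_{t=1}^TH(B_t|B_{t-j}^{t-1})\le\frac{T\log M_j}{N}\le h_j.$$

For $(j+2)b\le i<(j+3)b$ and $j<k$, this implies

$$H_i-h(i/n)\le h(j/k)-h\big(\min\{1,(j+3)/k\}\big).$$

The right-hand sides sum over $j$ to at most $3\log|\mathcal C|$. At most $2b+k+2$ other indices $i\le n$ remain. The sum in (16) is therefore at most $(5b+k+2)\log|\mathcal C|$.

Finally, take $k$ large, $\zeta$ small, and then $T$ large. A diagonal sequence gives (16). □

### 6.3 Tightness of the Derived Bound

Call $(p,H)$ *regular* if $0<H<I(p)$ and the exponent $\rho=\rho(p,H)$ satisfies $\rho\le1$ and $J(p,1/\rho)=H$.

**Theorem 5.** *Let $(p,H)$ be regular.*

*(a) For every profile $h$, there are ergodic $n$-gram priors with unigram tending to $p$ and entropy rate tending to $H$, such that*

$$\sum_{i=1}^n|H_i-h(i/n)|=o(n),\qquad E^*=\prod_{i=1}^n\Big(\frac{PP}{PP_i}\Big)^{\rho+o(1)}.$$

*In particular, the exponent in (12) cannot be replaced by a smaller one in a neighborhood of $(p,H)$.*

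*(b) Every sequence of $n$-gram priors with unigram tending to $p$ and entropy rate tending to $H$ satisfies*

$$E^*\ge\Big(\frac{PP}{PP_1}\Big)^{\rho n+o(n)},\tag{19}$$

*and some such sequence attains equality.*

*Proof:* Use the plane (9), (10) of the limit point $(p,H)$. Along any such sequence, $\kappa/\delta\to\rho$ and $K=O(n)$. Thus (11) gives

$$-\log E^*\le\rho K+o(n).\tag{20}$$

With $K\le(n-1)(H_1-H_n)$, this proves (19).

Now take the priors of Theorem 4 with $\lambda=1/\rho$. The first part of (16) gives $K\le n\eta+o(n)$. The second part and (20) give $K\ge n\eta-o(n)$. Hence $K=n\eta+o(n)$ and $-\log E^*=\rho K+o(n)$.

It also follows that $\sum_{i\le n}(H_i-h(i/n))=o(n)$. The positive parts sum to $o(n)$, and therefore so do the absolute values. This proves (a). The profile $h\equiv H(p)$ gives equality in (19). □

**Theorem 6.** *The pair $(p,H)$ is regular in each of the following cases.*

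*(a) The unigram is uniform, $J(p,1)\le H<I(p)$, and $W$ is symmetric. Symmetry means that $W(gx|gc)=W(x|c)$ for a finite group that acts on $\mathcal X$ and transitively on $\mathcal C$.*

*(b) The rows of $W$ are linearly independent and $H_c<H<I(p)$, for a constant $H_c=H_c(W,p)<I(p)$.*

*Proof:* (a) By (7), $J$ is concave in $\tau$, and it is invariant under the group. Hence $J(\tau,\lambda)\le J(p,\lambda)$. The right-hand side is a concave function of $\lambda$ alone, so $\hat J(p,\cdot)=J(p,\cdot)$. Distinct rows imply $J(p,1)>0$, and $H\ge J(p,1)$ implies $\rho\le1$.

(b) It is shown that, for large $\lambda$, the tangent plane of $J$ at $(p,\lambda)$ lies above $J$ everywhere.

Put $F(\tau,r)=J(\tau,1/r)$. The objective in (7), with $\alpha=1/(1+r)$, is smooth near $(\tau,r,q)=(p,0,pW)$. It is convex in $q$ for $r\ge0$, and its Hessian in $q$ is positive definite at that point. By the implicit function theorem, $F$ extends smoothly to a neighborhood of $(p,0)$, with

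$$F(\tau,0)=I(\tau),\qquad F_r(p,0)=-\frac12\sum_cp(c)\operatorname{Var}_{W_c}\log\frac{W_c}{pW}<0.$$

Linear independence makes the Hessian of $I$ negative definite on the simplex. Hence, for $\tau$ near $p$, for small $r=1/\lambda$, and for some $a>0$,

$$J_{\tau\tau}\preceq-a\,\mathrm{Id},\qquad J_{\lambda\lambda}=2r^3F_r+r^4F_{rr}\le-ar^3,\qquad J_{\tau\lambda}=O(r^2).$$

The *Schur* complement is at most $-ar^3+O(r^4)<0$. There are therefore a compact convex neighborhood $\mathcal N$ of $p$ and a $\lambda_0$ such that, on $\mathcal N\times[\lambda_0,\infty)$, the function $J$ is concave and strictly increasing in $\lambda$.

Write the tangent plane at $(p,\lambda)$, $\lambda>\lambda_0$, as $(\tau,\lambda')\mapsto\langle u_\lambda,\tau\rangle+\kappa_\lambda\lambda'$. It majorizes $J$ on $\mathcal N\times[\lambda_0,\infty)$. Also $\kappa_\lambda>0$ and $\lambda\kappa_\lambda\to0$. Thus $\langle u_\lambda,\tau\rangle$ converges uniformly to the tangent plane of $I$ at $p$, which is

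$$\langle u_\infty,\tau\rangle=I(\tau)+D(\tau W\|pW).$$

Outside $\mathcal N\times[\lambda_0,\infty)$, the function $J$ stays below this limit by a fixed margin. For $\tau\notin\mathcal N$, this holds because $J\le I(\tau)$ and the divergence is bounded away from zero. For $\tau\in\mathcal N$ and $\lambda'<\lambda_0$, it follows from $J(\tau,\lambda')\le J(\tau,\lambda_0)<I(\tau)$ and compactness.

Consequently, $\hat J(p,\lambda)=J(p,\lambda)$ for all $\lambda$ beyond some $\lambda_1\ge\max\{1,\lambda_0\}$. Take $H_c=J(p,\lambda_1)$. □

In case (a), $J(p,1)$ is the cutoff rate of $W$. Case (b) covers almost every emission model with $|\mathcal X|\ge|\mathcal C|$, and every positive unigram.

In the binary example of Sec. 3.3, the minimum in (7) is attained by the uniform $q$. Eq. (8) becomes

$$PP=2\Big(\epsilon^{\frac1{1+\rho}}+(1-\epsilon)^{\frac1{1+\rho}}\Big)^{-\frac{1+\rho}{\rho}}.$$

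For $\epsilon=0.1$, the regular range is $1.25\le PP<e^{I(p)}\approx1.445$. At $PP=1.25$, the exponent is $\rho=1$. The smallest error of an $n$-gram language is then $0.625^{\,n+o(n)}$.

## 7 Extension to Context Reduction

Let $E_n$ be the least error in deciding $C_0$ from $n$ consecutive observations that include $X_0$. Such a classifier needs only the $n$-gram marginal of the prior. The following bounds use only perplexities of finite order, and they also apply if $K=\infty$.

**Corollary 3.** *Every prior satisfies*

$$E_n\le E_{\max}\Big(p,\ \frac1n\sum_{i=1}^n\log PP_i\Big).$$

*If $0<H_n<I(p)$, then, with $\gamma$ depending only on $W$, $p$, and $H_n$,*

$$E_n\ge e^{-\gamma\sqrt n}\prod_{i=1}^n\Big(\frac{PP_n}{PP_i}\Big)^{\rho(p,H_n)}.$$

*Proof:* Take $U=X_{-n+1}^{-1}$. Since $H(X_i|X_1^{i-1})$ is non-increasing in $i$,

$$I(C_0;X_0|U)\le\tfrac1nI(C_1^n;X_1^n)\le\tfrac1nH(C_1^n).$$

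The upper bound now follows from (3).

For the lower bound, replace the prior by the stationary $n$-gram prior with the same $n$-gram marginal. This leaves $E_n$ and $H_1,\dots,H_n$ unchanged. The new prior has entropy rate $H_n$, excess entropy $\sum_{i\le n}(H_i-H_n)\le n\log|\mathcal C|$, and *Bayes* error at most $E_n$. Apply (12). □

No tightness is claimed for Corollary 3.

## 8 Conclusions & Outlook

For a fixed positive memoryless emission model, the limiting region of unigram, perplexity, and *Bayes* symbol error was determined. It has two thresholds. Below the perplexity $e^{H_{\rm th}(p)}$, context is guaranteed to reduce the error. Above $e^{I(p)}$, no amount of context brings the error close to zero. For $1<PP<e^{I(p)}$, the error is bounded from below by a power of $\prod_nPP/PP_n$, up to a lower-order factor. For regular pairs, this bound gives the exact exponential relation between the context order and the smallest possible error.

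Three restrictions remain.

- For pairs that are not regular, Theorems 3 and 4 still hold, but their exponents need not agree. A corresponding gap exists for trellis codes below the cutoff rate [13].
- The power law describes the best language of a given order, and its exponent depends on the perplexity. It is not a derivation of the empirical fits in [2], [3], which compare mismatched models on one text. By Theorem 2, a law that predicts the error from perplexity requires further assumptions on the language.
- Insertions and deletions are not covered. An extension to unknown alignment would be needed to treat the word error rate of speech recognition directly.
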